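# A Combinatorial Characterization of Thompson Sampling with Many Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion analysis of Dong and Van Roy [8] bounds the regret of Thompson sampling when the parameter space has a finite partition of small distortion and an information ratio is bounded. We replace these hypotheses by one condition that is necessary and sufficient. Let $\eta(\epsilon)$ be the length of the longest sequence of parameters in which the optimal action of each loses more than $\epsilon$ under all later ones. Thompson sampling has sublinear Bayesian regret, uniformly over priors and noise, if and only if $\eta(\epsilon)$ is finite for every $\epsilon>0$. Its regret is at most $\epsilon T+6T^{1-1/(\eta(\epsilon)+1)}$, with no entropy or covering term. The worst-case rate is $T^{1-\Theta(1/\eta)}$, although other policies attain $O(\sqrt{\eta T})$, and for $\eta=2,3,4$ the exact exponents are $2/3$, $3/4$ and $4/5$.

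## 1 Introduction

General regret bounds for Thompson sampling [17] are built from two quantities. The first, an information ratio [16] or an eluder dimension [15], measures the regret paid per unit of information. The second, an entropy or a covering number, measures how much information there is to acquire. Dong and Van Roy [8] made the second quantity insensitive to the number of actions. They divide the parameter space into $K$ cells, inside each of which acting on the wrong parameter costs at most $\epsilon$. Their analysis gives regret at most $\epsilon T+\sqrt{\overline\Gamma\,T\log K}$, where $\overline\Gamma$ is the information ratio of an auxiliary compressed algorithm.

These results give sufficient conditions. They leave open exactly which reward classes admit a sublinear bound for Thompson sampling, however many actions the prior spreads over.

In this paper we answer that question. Call a sequence of parameters an *$\epsilon$-ladder* if the optimal action of each loses more than $\epsilon$ under every later one. We show that arbitrarily long ladders are the only obstruction (Theorem 2). If no $\epsilon$-ladder is longer than $\eta$, then every prior satisfies
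$$\mathrm{BayesRegret}(T)\le \epsilon T+6\,T^{1-\frac1{\eta+1}}$$
(Theorem 1). The parameter space need not have any finite partition of small distortion. The proof uses a compression that is refined as the posterior changes.

This slow rate reflects the true behavior of the algorithm. For every $\eta\ge2$ we construct problems with no $0$-ladder longer than $\eta$ on which Thompson sampling has regret at least $cT^{1-2/(\eta+4)}$ (Theorem 3). It therefore suffers linear regret for $2^\eta$ periods, while a simple policy has regret $O(\sqrt{\eta T})$. The construction turns edge colorings from Ramsey theory into bandit problems. Known colorings show that our upper bound has the exact exponent for $\eta=2,3,4$. For larger $\eta$ we determine the distance of the exponent from one only up to a factor of two.

The closest earlier notion is the *fragility dimension* that Dong, Ma and Van Roy [7] introduced for logistic bandits. It counts parameters whose optimal actions all fail under one another, and their regret bound also involves the ambient dimension and a margin. Our dimension is an ordered version that applies to any reward class, and Section 6.2 shows that the ordering matters. Similar patterns appear in graph algorithms as semi-ladders [11]. Hanneke and Wang [13] characterize the classes that *some* algorithm can learn under arbitrary noise, and Brukhim et al. [3] show that no dimension witnessed by finite configurations characterizes bandit learnability in general. For Thompson sampling, such a dimension does exist.

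## 2 Problem Formulation

A *reward class* consists of an action set $\mathcal A$, a parameter set $\Theta$, a mean reward function $\mu:\mathcal A\times\Theta\to[0,1]$, and a fixed selection $\alpha(\theta)\in\arg\max_a\mu(a,\theta)$. The sets may be infinite. All spaces are standard Borel, and all functions and partitions are measurable.

An *outcome model* gives the law of an outcome $Y$ for each pair $(a,\theta)$, together with a reward $R(Y)\in[0,1]$ of mean $\mu(a,\theta)$. In the *Bernoulli model*, $Y=R(Y)\in\{0,1\}$.

The true parameter $\theta^*$ is drawn from a prior $p$. In period $t$, Thompson sampling draws $\theta_t$ from the posterior given the history $\mathcal H_{t-1}=(\theta_1,Y_1,\dots,\theta_{t-1},Y_{t-1})$. It plays $\alpha(\theta_t)$ and observes an outcome $Y_t$, generated from $(\alpha(\theta_t),\theta^*)$ with fresh randomness. Thus $\theta_t$ and $\theta^*$ are iid given $\mathcal H_{t-1}$.

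Following [8], the *distortion* of $u\in\Theta$ with respect to $\theta\in\Theta$ is
$$d(u,\theta)=\mu(\alpha(\theta),\theta)-\mu(\alpha(u),\theta)\in[0,1].$$
The Bayesian regret of Thompson sampling is then
$$\mathrm{BayesRegret}(T;p)=\sum_{t=1}^T\mathbb E\,d(\theta_t,\theta^*).$$
We write $r(p)=\mathrm{BayesRegret}(1;p)$, and $p^+$ for the random posterior after one period. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

## 3 Ladders and Ordered Fragility

For $\epsilon\ge0$, an *$\epsilon$-ladder* is a sequence $u_1,\dots,u_m\in\Theta$ such that
$$d(u_i,u_j)>\epsilon\qquad\text{for all } i<j.$$
The *ordered fragility dimension* $\eta(\epsilon)$ is the supremum of the lengths of $\epsilon$-ladders.

Join two parameters when the distortion between them exceeds $\epsilon$ in either direction. The least number of cells $K$ in [8] is the chromatic number of this graph, whereas $\eta(\epsilon)$ is an ordered clique number. A ladder meets each cell at most once, so $\eta(\epsilon)\le K$. Section 6.1 gives a class with finite $\eta(0)$ and no finite partition.

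An agent who is free to choose her policy can exploit small $\eta(\epsilon)$ directly.

**Proposition 1.** *If $\eta(\epsilon)<\infty$, some policy has regret at most $\epsilon T+O(\sqrt{\eta(\epsilon)T})$ under every parameter.*

**Proof.** Take a longest ladder $u_1,\dots,u_m$. No $\theta$ extends it, so for each $\theta$ one of $\alpha(u_1),\dots,\alpha(u_m)$ is $\epsilon$-optimal. On these $m$ actions, the algorithm of [1] has regret $O(\sqrt{mT})$. ∎

Thompson sampling also does well if it observes $d(\theta_t,\theta^*)$ without noise. The samples with distortion above $\epsilon$, followed by $\theta^*$, then form a ladder, so there are fewer than $\eta(\epsilon)$ of them. With noise this argument fails. One observation need not refute anything, and the algorithm may never play the same action twice.

## 4 An Adaptive Rate-Distortion Analysis

We track a partition of $\Theta$ that is used only in the analysis. The argument has three parts:

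1. A potential charges each cell for its posterior mass and for the longest ladder inside it.
2. A cell with large average distortion can be split without increasing the potential.
3. When no such cell remains, the regret of a period is controlled by the expected decrease of the potential.

Fix $\epsilon\ge0$ with $\eta(\epsilon)<\infty$, fix $\delta\in(0,4]$, and put $b=2/\sqrt\delta\ge1$. For nonempty $S\subseteq\Theta$, let $\eta_S\ge1$ be the length of the longest $\epsilon$-ladder in $S$. For a countable partition $\mathcal P$ of $\Theta$, define
$$\Phi(p,\mathcal P)=\sum_{S\in\mathcal P}b^{\,\eta_S-1}\sqrt{p(S)}.$$
Let $N(u)=\{\theta:d(u,\theta)>\epsilon\}$. Call $S$ *settled* under $p$ if
$$p(S\cap N(u))\le\delta\,p(S)\qquad\text{for all }u\in S.$$
A settled cell of positive mass satisfies
$$\mathbb E[d(u,\theta^*)\mid\theta^*\in S]\le\epsilon+\delta\qquad\text{for all }u\in S.\tag{1}$$

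**Proposition 2.** *For every $p$ and $\mathcal P$, there is a countable refinement $\mathcal P'$ of $\mathcal P$ whose cells are settled under $p$ and which satisfies $\Phi(p,\mathcal P')\le\Phi(p,\mathcal P)$.*

**Proposition 3.** *Suppose that the cells of $\mathcal P$ are settled under $p$ and that $\Phi=\Phi(p,\mathcal P)$ is finite. Then $\Phi^+=\mathbb E\,\Phi(p^+,\mathcal P)$ is at most $\Phi$, and for every $\lambda>0$,*
$$r(p)\le\epsilon+\delta+\frac{\Phi-\Phi^+}{\lambda}+\frac\lambda2\,\Phi .$$

The proofs are in Appendices A and B. The first is a weighted form of the neighborhood recursion of Erdős and Szekeres [10]. The second adapts to cells the square-root potential used for finitely many arms in [4, 14]. A settled cell can become unsettled after an observation. The weights in $\Phi$ pay in advance for all the splitting that this will require.

**Theorem 1.** *Let $\epsilon\ge0$ and $\eta=\eta(\epsilon)<\infty$. For every outcome model, prior and horizon,*
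$$\mathrm{BayesRegret}(T;p)\le\epsilon T+6\,T^{1-\frac1{\eta+1}}.$$

**Proof.** Fix $\delta$ and $\lambda$. We show by induction on $T$ that, for all $p$ and $\mathcal P$,
$$\mathrm{BayesRegret}(T;p)\le(\epsilon+\delta)T+\Big(\frac1\lambda+\frac{\lambda T}2\Big)\Phi(p,\mathcal P).\tag{2}$$
This is clear when $T=0$ or the potential is infinite. Otherwise Proposition 2 lets us assume that the cells of $\mathcal P$ are settled. Then
$$
\begin{aligned}
\mathrm{BayesRegret}(T;p)
&\overset{(a)}=r(p)+\mathbb E\,\mathrm{BayesRegret}(T-1;p^+)\\
&\overset{(b)}\le(\epsilon+\delta)T+\frac{\Phi-\Phi^+}\lambda+\frac\lambda2\Phi+\Big(\frac1\lambda+\frac{\lambda(T-1)}2\Big)\Phi^+\\
&\overset{(c)}\le(\epsilon+\delta)T+\Big(\frac1\lambda+\frac{\lambda T}2\Big)\Phi .
\end{aligned}
$$
Here (a) holds because the algorithm continues as Thompson sampling with prior $p^+$, (b) uses Proposition 3 and the induction hypothesis, and (c) uses $\Phi^+\le\Phi$.

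Taking $\mathcal P=\{\Theta\}$ and $\lambda=\sqrt{2/T}$ in (2) gives
$$\mathrm{BayesRegret}(T;p)\le(\epsilon+\delta)T+\sqrt{2T}\,(4/\delta)^{(\eta-1)/2}.$$
For $\delta=4T^{-1/(\eta+1)}$, the right side equals $\epsilon T+(4+\sqrt2)\,T^{\eta/(\eta+1)}$. ∎

To state the converse in information-theoretic terms, let $\psi$ be any random variable jointly distributed with $\theta^*$. Let $\tilde\theta$ be a conditionally independent copy of $\theta^*$ given $\psi$. The *rate-distortion function* for this sampling decoder is
$$\rho_p(\epsilon)=\inf\big\{I(\theta^*;\psi):\ \mathbb E\,d(\tilde\theta,\theta^*)\le\epsilon\big\}.$$
Unlike the distortion in [8], this one is an average under the prior alone.

**Theorem 2.** *For every reward class, the following are equivalent.*

1. *The supremum of $\mathrm{BayesRegret}(T;p)$ over all priors and outcome models is $o(T)$.*
2. *In the Bernoulli model, its supremum over finitely supported priors is $o(T)$.*
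3. *$\sup_p\rho_p(\epsilon)<\infty$ for every $\epsilon>0$.*
4. *$\eta(\epsilon)<\infty$ for every $\epsilon>0$.*

**Proof.** Statement 4 implies statement 1 by Theorem 1, and statement 1 implies statement 2.

Statements 3 and 4 are equivalent because, for $\epsilon\in(0,1]$,
$$\tfrac12\log\eta(4\epsilon)-\log2\ \le\ \sup_p\rho_p(\epsilon)\ \le\ \big(\eta(\epsilon/2)-1\big)\log(8/\epsilon).\tag{3}$$
For the upper bound, apply Proposition 2 to $\{\Theta\}$ at scale $\epsilon/2$ with $\delta=\epsilon/2$. Let $\psi$ be the cell containing $\theta^*$. It is feasible by (1), and Jensen's inequality gives
$$H(\psi)\le2\log\sum_S\sqrt{p(S)}\le2\big(\eta(\epsilon/2)-1\big)\log b.$$

For the lower bound, let $p$ be uniform on a $4\epsilon$-ladder of length $m$. The pair $(\tilde\theta,\theta^*)$ is exchangeable, so $\mathbb E\,d(\tilde\theta,\theta^*)\ge2\epsilon\,\mathbb P(\tilde\theta\ne\theta^*)$. A feasible $\psi$ therefore has $\mathbb P(\tilde\theta\neq\theta^*)\le1/2$. By Fano's inequality,
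$$I(\theta^*;\psi)\ge I(\theta^*;\tilde\theta)\ge\tfrac12\log m-\log2.\tag{4}$$

Finally, suppose that $\mathrm{BayesRegret}(T;p)\le\epsilon T$ for this same prior in the Bernoulli model. Some $t\le T$ has $\mathbb E\,d(\theta_t,\theta^*)\le\epsilon$, so $\psi=\mathcal H_{t-1}$ is feasible. Each sample is independent of $\theta^*$ given the past and each outcome is one bit, so $I(\theta^*;\psi)\le T\log2$. With (4) this gives
$$m\le4^{T+1}.\tag{5}$$
Hence statement 2 implies statement 4. ∎

**Remark.** The proof of (5) applies to any binary outcome. Consider posting a price $a$ to buyers with an unknown valuation $\theta\in[1/2,1]$, so that $\mu(a,\theta)=a\mathbf 1\{a\le\theta\}$. Every strictly decreasing sequence of valuations is a $1/4$-ladder. Thus for each $T$, some prior makes the regret of Thompson sampling exceed $T/16$, although a grid of prices gives sublinear regret.

## 5 The Worst-Case Rate

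Let $W_k(T)$ be the supremum of $\mathrm{BayesRegret}(T;p)$ over all reward classes with $\eta(0)\le k$, all outcome models and all priors. Proposition 1 might suggest that $W_k(T)$ is of order $\sqrt{kT}$. This is false already for $k=2$.

Let $\chi$ color the pairs of distinct elements of $[n]$ with colors in $[B]$. A sequence $x_1,\dots,x_m$ of distinct elements is *splittable* if $m=1$, or if for some $1\le h<m$:

- $\chi(x_i,x_j)$ is constant over $i\le h<j$, and
- both $x_1,\dots,x_h$ and $x_{h+1},\dots,x_m$ are splittable.

By induction, a splittable sequence of length $m$ spans at most $m-1$ colors. Closely related configurations are called leftover structures in [6].

**Proposition 4.** *Let $n\ge2$, and suppose that $\chi$ has no splittable sequence of length $k+1$. For every $T\le nB^2/2$, there is a problem with finite $\Theta$ and $\eta(0)\le k$ such that*
$$\mathrm{BayesRegret}(T;p)\ge\frac{T}{256B}.$$
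*In this problem the reward is the only observation.*

The proof is in Appendix C. Each parameter has a type in $[n]$, and for each period it may carry a colored mark. A sample can be suboptimal only if the current mark of $\theta^*$ equals the color joining their two types. This forces the types along a ladder to be splittable.

Each outcome also announces a color, which is the mark whenever there is one. When there is none, the announced color is correlated with the reward noise so as to cancel the evidence that a true mark would give. The agent can then learn the type of $\theta^*$ only by guessing it, which takes order $nB^2$ periods.

**Theorem 3.** *There is a universal constant $c>0$ such that, for all $k\ge2$ and $T\ge1$,*
$$c\,T^{1-\frac2{k+4}}\ \le\ W_k(T)\ \le\ 6\,T^{1-\frac1{k+1}}.$$
*Moreover,*
$$W_2(T)=\Theta(T^{2/3}),\qquad W_3(T)=T^{3/4-o(1)},\qquad W_4(T)=T^{4/5-o(1)}.$$

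The proof is in Appendix D. In particular, $W_k(T)\ge cT/4$ for all $T\le2^k$. The time Thompson sampling needs to reach a small constant average regret is therefore $e^{\Theta(k)}$ in the worst case. The policy of Proposition 1 needs $O(k)$ periods.

## 6 Consequences for Structured Bandit Problems

### 6.1 Generalized Linear Bandits with a Saturating Link

Let $\mathcal A=\Theta$ be the unit sphere of $\ell^2$, with $\alpha(\theta)=\theta$ and $\mu(a,\theta)=\phi(a^\top\theta)$. Suppose that $\phi:[-1,1]\to[0,1]$ is continuous, $\phi(-1)=0$, and $\phi=1$ on $[-\gamma,1]$ for some $\gamma\in(0,1)$.

Members of a $0$-ladder have pairwise inner products below $-\gamma$, so
$$0\le\|u_1+\dots+u_m\|^2\le m-\gamma m(m-1).$$
Hence $\eta(0)\le1+1/\gamma$, and Theorem 1 bounds the regret by $6T^{1-\gamma/(1+2\gamma)}$ for every prior.

Yet no finite partition has distortion at most $\epsilon$ for any $\epsilon<1$. By continuity, the closures of its $K$ cells would contain no antipodal pair. On the unit sphere of $\mathbb R^K$, this contradicts the Lusternik–Schnirelmann theorem. So the partition hypothesis of [8] is not necessary. Neither is a finite uniform covering number, which would imply it.

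### 6.2 Logistic Bandits

Let rewards be Bernoulli with $\mu(a,\theta)=e^{\beta a^\top\theta}/(1+e^{\beta a^\top\theta})$. The bounds of [7, 8] that stay finite as $\beta\to\infty$ assume a positive lower bound on $|\alpha(\theta)^\top\theta|$. This assumption cannot simply be removed, even in the plane.

For $j\in[m]$, put $x_j=3^{-j}$, $a_j=(x_j,x_j^2)$ and $u_j=(x_j,-1/2)$. Then $a_i^\top u_j=x_i(x_j-x_i/2)$ is maximized at $i=j$, negative for $i<j$, and positive for $i\ge j$.

No two parameters fail under each other, so the fragility dimension of [7] equals one. However, $u_1,\dots,u_m$ is a $1/2$-ladder for large $\beta$. By (5), the uniform prior then gives regret above $T/8$ whenever $m>4^{T+1}$.

### 6.3 Problems with a Bounded Information Ratio

Gouverneur et al. [12] point out that the ratio in [8] differs from the ordinary information ratio
$$\Gamma(p)=\frac{r(p)^2}{I(\theta^*;(\theta_1,Y_1))}.$$
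A long ladder shows that the ordinary ratio cannot be used in its place, since the ladder supplies information that is useless for finding the right cell.

**Proposition 5.** *For every $K\ge2$, there is a problem with a $K$-cell partition of zero distortion and with $\Gamma(p)\le3$ for all $p$, in which some prior has $\mathrm{BayesRegret}(K;p)\ge(K-2)/4$.*

For large $K$ this exceeds $\sqrt{3T\log K}$ at $T=K$. The proof is in Appendix E.

## 7 Conclusion

Thompson sampling learns a reward class uniformly over priors exactly when its ladders have bounded length at every scale. Equivalently, the rate-distortion function is bounded uniformly over priors. When $0$-ladders have length at most $k$, the worst-case regret is $T^{1-\Theta(1/k)}$. For particular classes such as linear bandits, specialized analyses give much better rates than this general one.

Two questions remain open. The first is the exact exponent for $k\ge5$. By Proposition 4, it equals $k/(k+1)$ if $n^{1/(k-1)+o(1)}$ colors suffice to avoid splittable sequences of length $k+1$. The second is whether Bernoulli or Gaussian rewards allow a bound polynomial in $k$, since our exponential lower bound uses specially designed noise.

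## A Proof of Proposition 2

It suffices to partition one cell $S$ into settled cells whose total contribution to $\Phi$ is at most $b^{\eta_S-1}\sqrt{p(S)}$. We use induction on $\eta_S$. If $\eta_S=1$, then $S\cap N(u)$ is empty for all $u\in S$, so $S$ is settled.

Otherwise let $S_0=S$. While $S_i$ is unsettled, choose $u_i\in S_i$ such that $U_i=S_i\cap N(u_i)$ has $p(U_i)>\delta p(S_i)$, and put $S_{i+1}=S_i\setminus U_i$. Let $S_\infty$ be the intersection of the sets $S_i$. If the process stops, $S_\infty$ is settled. If it does not, the masses $p(S_i)$ decay geometrically, so $S_\infty$ is null and again settled.

Placing $u_i$ before any ladder in $U_i$ gives a ladder in $S$. Hence $\eta_{U_i}\le\eta_S-1$. Also,
$$\sqrt{p(S_i)}-\sqrt{p(S_{i+1})}\ \ge\ \frac{p(U_i)}{2\sqrt{p(S_i)}}\ \ge\ \frac{\sqrt\delta}{2}\sqrt{p(U_i)}=\frac{\sqrt{p(U_i)}}b .$$
Summing over $i$ and multiplying by $b^{\eta_S-1}$ gives
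$$b^{\eta_S-1}\sqrt{p(S_\infty)}+\sum_i b^{\eta_S-2}\sqrt{p(U_i)}\ \le\ b^{\eta_S-1}\sqrt{p(S)}.$$
Since $b\ge1$, replacing $S$ by the sets $U_i$ and $S_\infty$ does not increase $\Phi$. We omit $S_\infty$ if it is empty. Applying the induction hypothesis to each $U_i$ completes the proof. ∎

## B Proof of Proposition 3

Null cells remain null almost surely and can be ignored. Let $Q_u$ be the law of $Y_1$ given $\theta_1=u$. Let $Q_{u,S}$ be its law given also $\theta^*\in S$. Define
$$f_{u,S}=\frac{dQ_{u,S}}{dQ_u},\qquad g(u,S)=\int R\,dQ_{u,S}-\int R\,dQ_u .$$
Writing $f=f_{u,S}$, we have $g(u,S)=\int(R-\frac12)(\sqrt f-1)(\sqrt f+1)\,dQ_u$. Since $|R-\frac12|\le\frac12$ and $\int(\sqrt f+1)^2dQ_u\le4$, the Cauchy–Schwarz inequality gives
$$g(u,S)^2\le\int(\sqrt f-1)^2dQ_u=2\Big(1-\int\sqrt f\,dQ_u\Big).$$
By Bayes' rule, $p^+(S)=p(S)f_{\theta_1,S}(Y_1)$. Therefore
$$D_S:=\sqrt{p(S)}-\mathbb E\sqrt{p^+(S)}\ \ge\ \frac{\sqrt{p(S)}}2\int_S g(u,S)^2\,p(du)\ \ge 0.\tag{A1}$$

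Write $R^*=\mu(\alpha(\theta^*),\theta^*)$. For $u\in S$, inequality (1) says that
$$\mathbb E[R^*\mid\theta^*\in S]-\int R\,dQ_u\le\epsilon+\delta+g(u,S).$$
Integrating over $u\in S$ and summing over cells yields
$$r(p)\le\epsilon+\delta+\sum_S\int_Sg(u,S)\,p(du).$$
Now use $g\le\frac{\sqrt{p(S)}}{2\lambda}g^2+\frac{\lambda}{2\sqrt{p(S)}}$ together with (A1):
$$r(p)\le\epsilon+\delta+\frac1\lambda\sum_SD_S+\frac\lambda2\sum_S\sqrt{p(S)}.$$
All weights in $\Phi$ are at least one. Hence $0\le\sum_SD_S\le\Phi-\Phi^+$ and $\sum_S\sqrt{p(S)}\le\Phi$, which proves both claims. ∎

## C Proof of Proposition 4

We first let the outcome contain more than the reward, and prove a lower bound of $T/(128B)$.

**Parameters.** Put $M=4T$. A parameter $\theta=(x,\sigma,w)$ consists of

- a *type* $x\in[n]$,
- an *address* $\sigma\in[2M]^T$,
- *marks* $w\in\{0,1,\dots,B\}^T$, where $0$ means no mark.

Under the prior all coordinates are independent. The type and the address symbols are uniform. Each $w_t$ equals $0$ with probability $1/2$ and each color with probability $1/(2B)$. We take $\mathcal A=\Theta$ and $\alpha(\theta)=\theta$.

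Consider an action $u=(x',\sigma',w')$ and a parameter $\theta=(x,\sigma,w)$. Their *level* $\ell$ is the first index at which $\sigma'$ and $\sigma$ differ, or $T+1$ if there is none. The pair $(u,\theta)$ is *exposed* if

- $\ell\le T$ and $\sigma'_\ell\le M<\sigma_\ell$,
- $x'\ne x$, and
- for every $s<\ell$, either $w'_s=w_s$ or one of them is $0$.

For an exposed pair write $\kappa=\chi(x',x)$. The pair is a *conflict* if it is exposed and $w_\ell=\kappa$.

**Outcomes.** If $\ell=T+1$, the outcome consists of $\ell$ and a fair bit $Z$. Otherwise it is $(\ell,\sigma_\ell,Z,C)$, where $Z\in\{0,1\}$ and $C\in[B]$ are generated as follows.

- If $w_\ell\ne0$, then $C=w_\ell$. The bit $Z$ is $0$ for a conflict and fair otherwise.
- If $w_\ell=0$ and the pair is not exposed, then $(Z,C)$ is uniform.
- If $w_\ell=0$ and the pair is exposed, then
$$\mathbb P(Z=z,C=j)=\frac1{2B}\Big[1+(2z-1)\Big(\mathbf 1\{j=\kappa\}-\frac1B\Big)\Big].$$

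The last expression is nonnegative, and summing it over $j$ shows that $Z$ is fair. The reward is $Z$. Its mean is $0$ for a conflict and $1/2$ otherwise. So $\alpha(\theta)=\theta$ is indeed optimal, and
$$d(u,\theta)=\tfrac12\,\mathbf 1\{(u,\theta)\text{ is a conflict}\}.$$

**Lemma 1.** *The types along any $0$-ladder form a splittable sequence. Hence $\eta(0)\le k$.*

**Proof.** Let $u_1,\dots,u_m$ be a ladder with $m\ge2$. Its types $x_1,\dots,x_m$ are distinct, and so are its addresses. Let $\ell$ be the first index at which the addresses are not all equal. Call a member *low* if its symbol at $\ell$ is at most $M$, and *high* otherwise.

Two members with different symbols at $\ell$ have level $\ell$. They form a conflict, so the earlier is low and the later is high. It follows that the low members share one symbol, the high members share another, and the low members are $u_1,\dots,u_h$ for some $1\le h<m$.

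For $i\le h<j$, the mark of $u_j$ at $\ell$ equals $\chi(x_i,x_j)$. In particular it is nonzero. Two high members form a conflict of level greater than $\ell$, so their nonzero marks at $\ell$ agree. Thus $\chi(x_i,x_j)$ is constant over $i\le h<j$. Both parts are ladders, and induction finishes the proof. ∎

Call period $t$ *regular* if $(\theta_s,\theta^*)$ has level $s$ for every $s<t$. This event is determined by $\mathcal H_{t-1}$. Write $\theta^*=(x^*,\sigma^*,w^*)$. Let $X_t$ be the type of $\theta_t$, and let $V_t$ be its $t$-th address symbol.

**Lemma 2.** *In a regular period $t$, the following hold.*

1. *Given $\mathcal H_{t-1}$, $X_t$ and $x^*$, the expected regret is at least $\mathbf 1\{X_t\ne x^*\}/(16B)$.*
2. *Given $\mathcal H_{t-1}$, $\theta_t$ and $x^*$, the symbol $\sigma^*_t$ is uniform. Given also any value $\sigma_t^*\ne V_t$, the level is $t$, the color $C$ is uniform, and $Z$ is an independent bit with mean*
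$$\frac12-\frac1{4B}\,\mathbf 1\{V_t\le M<\sigma_t^*\}\,\mathbf 1\{X_t\ne x^*\}.\tag{A2}$$

**Proof.** The likelihood of $\mathcal H_{t-1}$ depends on a parameter only through $x$ and $(\sigma_s,w_s)_{s<t}$. Under the posterior, $(\sigma_t,w_t)$ therefore has its prior law and is independent of those coordinates.

The likelihood vanishes unless, for each $s<t$, $\sigma_s$ is the reported symbol and $w_s$ is either $0$ or the announced color. Both $\theta_t$ and $\theta^*$ satisfy these constraints. So their level is $t$ exactly when $V_t\ne\sigma_t^*$. In that case the pair is exposed exactly when $V_t\le M<\sigma_t^*$ and $X_t\neq x^*$.

Recall that $\theta_t$ and $\theta^*$ are conditionally independent. If $X_t\ne x^*$, a conflict of level $t$ has probability $\frac14\cdot\frac1{2B}$ and costs $\frac12$. This proves the first claim.

For the second claim, average over $w_t^*$. If the pair is not exposed, $(Z,C)$ is uniform. If it is exposed, the cases $w_t^*=j$ and $w_t^*=0$ together give
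$$
\begin{aligned}
\mathbb P(Z=z,C=j)&=\frac{1-(2z-1)\mathbf 1\{j=\kappa\}}{4B}+\frac{1+(2z-1)\big(\mathbf 1\{j=\kappa\}-\frac1B\big)}{4B}\\
&=\frac1B\Big(\frac12-\frac{2z-1}{4B}\Big).
\end{aligned}
$$
The dependence on $\kappa$ cancels, and (A2) follows. ∎

**The regret.** We use the change-of-measure argument of [2]. Record the samples and outcomes of the regular periods. If $V_t=\sigma_t^*$ in such a period, replace its outcome by a stop symbol; that period is the last regular one.

Let $\mathbb P_x$ be the law of this record given $x^*=x$. It is generated by the sampling rule of the algorithm, which does not depend on $x$, and by the outcome laws in Lemma 2. Let $\mathbb P_0$ be generated in the same way, with the factor $\mathbf 1\{X_t\ne x^*\}$ removed from (A2). All these laws have the same support.

Let $N_x$ count the regular periods with $X_t=x$. The divergence from $\mathrm{Bernoulli}(\frac12-\frac1{4B})$ to $\mathrm{Bernoulli}(\frac12)$ is at most $1/(4B^2)$. By the chain rule,
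$$D_{\mathrm{KL}}(\mathbb P_0\|\mathbb P_x)\le\frac{\mathbb E_0N_x}{4B^2}.$$
Pinsker's inequality, Jensen's inequality and $\sum_xN_x\le T$ now give
$$\frac1n\sum_x\mathbb E_xN_x\le\frac Tn+T\sqrt{\frac{T}{8nB^2}}\le\frac{3T}4,$$
where we used $n\ge2$ and $T\le nB^2/2$.

Each period is regular with probability at least $1-T/(2M)=7/8$. The expected number of regular periods with $X_t\ne x^*$ is therefore at least $T/8$. By Lemma 2, the regret is at least $T/(128B)$.

**Observing only the reward.** Number the possible values of the part of the outcome other than $Z$ by $i\in[J]$. Let $\xi$ be an independent uniform sign, and replace the outcome and the reward by the single number
$$\frac14+\frac Z2+\frac{\xi\,i}{5J}\in[0,1].$$
This number determines $(Z,i,\xi)$, so the posteriors are unchanged. Every distortion is halved, which preserves $0$-ladders and leaves regret at least $T/(256B)$. ∎

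## D Proof of Theorem 3

The upper bound is Theorem 1 with $\epsilon=0$.

For the lower bound we use the local lemma, as in [9]. It states that events of probability at most $q$ can all be avoided if each is mutually independent of all but $D$ others and $eq(D+1)\le1$.

Put $m=k+1\ge3$, and color the pairs in $[n]$ independently and uniformly from $[B]$. For each sequence of $m$ distinct elements and each ordered binary tree with $m$ leaves, consider the event that the sequence splits according to that tree. There are at most $4^{m-1}$ trees. Each divides the $\binom m2$ pairs into $m-1$ groups that must be monochromatic, so
$$q=B^{(m-1)-\binom m2}=B^{-k(m-2)/2}.$$
An event is mutually independent of those whose sequences share at most one element with its own. Thus
$$e(D+1)\le e\binom m2\,m(m-1)\,4^{m-1}n^{m-2}\le(800n)^{m-2}.$$
The last inequality holds at $m=3$, and the coefficient of $n^{m-2}$ in the middle expression grows by a factor of at most $16$ when $m$ increases by one. So a coloring with no splittable sequence of length $k+1$ exists whenever $800n\le B^{k/2}$.

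Choose $B=\lceil1600\,T^{2/(k+4)}\rceil$ and $n=\lfloor B^{k/2}/800\rfloor$. Then $n\ge2$ and $nB^2/2\ge B^{(k+4)/2}/3200\ge T$. Proposition 4 gives
$$W_k(T)\ge\frac{T^{1-2/(k+4)}}{256\cdot1601}.$$
For $k=2$ this matches the upper bound up to a constant.

For $k=3$ and $k=4$ we use the theorems of Mubayi (*An explicit construction for a Ramsey problem*, Combinatorica 24, 2004) and of Cameron and Heath [5], respectively. They color the pairs in $[n]$ with $n^{1/(k-1)+o(1)}$ colors so that every $k+1$ elements span at least $k+1$ colors. A splittable sequence of that length spans at most $k$ colors, so none exists.

Take $n=\lceil(2T)^{(k-1)/(k+1)}\rceil$, and add unused colors if necessary so that $B\ge n^{1/(k-1)}$. Then $nB^2/2\ge T$ and $B=T^{1/(k+1)+o(1)}$. Proposition 4 gives $W_k(T)\ge T^{k/(k+1)-o(1)}$. ∎

## E Proof of Proposition 5

Let $L=2^{K+2}$, $\mathcal A=\Theta=\{0,\dots,KL-1\}$ and $\alpha(\theta)=\theta$. The reward is deterministic. It is $1$ if $a\equiv\theta\pmod K$. Otherwise it is $1/2$ if $a<\theta$ and $0$ if $a>\theta$. The residue classes form a partition of zero distortion.

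Fix any prior, and let $q$ be the probability that two independent draws are incongruent. Then $r(p)\le q$. Among three draws that are not all congruent, some draw, used as an action, earns different rewards under the other two. Indeed, if two draws are congruent, use either of them, and otherwise use the middle draw. By symmetry the first draw has this property with probability at least $q/3$.

The entropy of a random variable is at least the probability that two independent copies differ. Hence $I(\theta^*;(\theta_1,Y_1))=H(Y_1\mid\theta_1)\ge q/3$, and $\Gamma(p)\le3$, with the convention $0/0=0$.

Now take the uniform prior, under which the quotient and the residue of $\theta^*$ modulo $K$ are independent. Consider an auxiliary run with the same algorithmic randomness. Its outcome is $1/2$ if $\lfloor a/K\rfloor<\lfloor\theta^*/K\rfloor$ and $0$ otherwise, and the policy acts arbitrarily on impossible histories. The two runs agree until an action has the same residue or the same quotient as $\theta^*$. Every earlier period costs at least $1/2$.

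The auxiliary actions are independent of the residue, so they hit it within $t$ periods with probability at most $t/K$. For fixed algorithmic randomness, fewer than $2^t$ actions can occur in the first $t$ auxiliary periods. So they hit the quotient with probability at most $2^t/L$. Therefore
$$\mathrm{BayesRegret}(K;p)\ge\frac12\sum_{t=1}^K\Big(1-\frac tK-\frac{2^t}L\Big)\ge\frac{K-2}4 .\qquad∎$$
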